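\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{natbib}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\numberwithin{equation}{section}

\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
\LARGE
Explaining machine learning models without calling them:\\[4pt]
\Large
minimax rates for all linear and quadratic explanations\\ under a known finite input distribution
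\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Entropic variable projection explains a machine learning model by reweighting a test set of size $n$, and never calls the model on new points. In this paper, we ask whether any other use of the same test set could do better. We assume that the inputs follow a known distribution on a finite set, with arbitrary dependence, and that the model is an arbitrary binary classifier or bounded regression function. For every explanation that is linear in the model, such as the \textit{SHAP} values, we prove that the minimax error is given by a semidefinite program and is attained by reweighting, up to universal constants. For every normalized quadratic explanation, such as a Sobol' index or a Shapley effect, we prove the same with a second program, up to universal constants and an additive term of order $n^{-1/2}$. The estimator is then a quadratic function of the values and slopes of suitably chosen stress curves. The constants depend neither on the dimension nor on the input distribution. The corresponding statement for cubic explanations is false. We deduce a square-root relation between the sample sizes needed for global and for local explanations, and we compute the rates for Sobol' indices under any such distribution and for Shapley effects under independent uniform binary inputs.
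\\
{\bf Math Subject Classification:} 62C20, 62G05, 90C22.
\end{abstract}

\section{Introduction}

\subsection{The need for a theory of explanations without model calls}

An auditor of a decision system often sees a sample of its decisions and nothing else. Even when the model can be called, calling it on artificial individuals is slow, and the answers may say little about its behaviour on real ones. For these reasons, \citet{bachoc} proposed to explain a model by \textit{entropic variable projection}. The test set is reweighted so that the mean of a chosen function $\Phi$ moves to a prescribed value, and the average prediction is plotted against that value. We call this plot a stress curve.

Two choices underlie their proposal. The first is to do nothing with the observed predictions except reweight them. In particular, no surrogate model is fitted. The second is to aim directly at a \textit{global} explanation, and not to average \textit{local} explanations of single individuals. On the \textit{MNIST} dataset, they report nine seconds for their method against ten hours for averaged \textit{SHAP} values \citep{shap}.

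This leaves open what is given up. Could a more elaborate treatment of the same predictions, for instance by nearest neighbours or by a surrogate neural network, extract more from them? Which explanations can be recovered from a test set at all? Is a global explanation statistically cheaper than the local explanations that it summarizes? Useful answers must cover dependent inputs in high dimension, and must not rely on a description of the model.

\subsection{Existing work}

Importance measures such as Sobol' indices and Shapley effects \citep{owen,owenprieur} can be estimated from a given sample by nearest neighbours \citep{broto}, by ranks \citep{gamboa} or by fitted regressions \citep{williamson}. The guarantees there are upper bounds for particular estimators, with rates under regularity or learnability conditions. The recent preprint \citet{predictexplain} relates the accuracy of global importances to that of a predictor, and shows that no uniform guarantee is possible when the input distribution is unknown and unrestricted. For methods that do call the model, lower bounds on the number of calls are given in \citet{karakaya} and \citet{uribarri}.

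Our question is closer to the theory of minimax linear and quadratic estimation, which was mostly developed in Gaussian noise. Linear estimators are optimal up to a constant on a hyperrectangle whose axes diagonalize the loss \citep{dlm}. Quadratic estimators of diagonal quadratic functionals are studied in \citet{dn}, and \citet{cailow} show that they can be suboptimal on some parameter sets. For an arbitrary linear image of a cube, \citet{jn} prove that a linear estimator given by a semidefinite program is optimal up to a factor logarithmic in the number of sides. For scalar linear functionals, \citet{pw} obtain matching upper and lower bounds by convex duality.

In our problem the bounded models form a cube with one side for each possible input, so $2^p$ sides for $p$ binary variables. Explanations are not diagonal in these coordinates, and a loss of a power of $p$ would hide the rates that we want to find. Moreover, the design is random and the predictions carry no noise.

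Some special cases are known. \citet{cvv} use Grothendieck's inequality to approximate the best estimator, among those linear in the observed values, of a mean of bounded values. \citet{kongvaliant} show that the variance explained by $k$ isotropic linear features can be estimated from about $\sqrt{k}$ observations, whereas fitting them takes about $k$. Polynomial reductions between learning a function and distinguishing it from noise are given in \citet{vadhan} and \citet{kotharilivni}. We know of no earlier result that determines the minimax error, up to constants, for every input distribution and every linear or quadratic explanation.

\subsection{Our results}

We give such a result when the input distribution $Q$ is known and has finite support. Both minimax errors are described by semidefinite programs over covariance matrices indexed by the inputs. Roughly speaking, a covariance is too small to be learned from $n$ observations when its operator norm on $L^2(Q)$ is at most $1/n$. Two covariances are too close to be told apart when their Hilbert--Schmidt distance is at most $1/n$. The first condition governs linear explanations (Theorem~\ref{thm:linear}). The second governs quadratic ones, up to a term of order $n^{-1/2}$ (Theorem~\ref{thm:quadratic}). In both cases the dual program yields an estimator that can be read from stress curves. In this sense, the restriction to reweighting costs only a constant factor, provided that $\Phi$ is chosen for the explanation at hand.

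The difference between the two norms also supports the second choice above. For a positive explanation operator that gives little importance to pure noise, the sample size needed for the global explanation is, up to the dependence on the accuracy, the square root of that needed for the local one (Corollary~\ref{cor:sqrt}). On the other hand, some usual explanations are out of reach of every method. For independent uniform binary inputs, the error on a Shapley effect decreases only logarithmically in $n$, as long as $n\le 2^{p/2}$ (Corollary~\ref{cor:shapley}).

Section~\ref{sec:general} states the general results and Section~\ref{sec:cases} applies them to particular explanations. Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Optimal explanation from a test set} \label{sec:general}

Let $\cX\subset\mathbb{R}^p$ be a finite set with at least two points. Let $Q$ be a known distribution on $\cX$, with masses $q_x>0$. We write $\langle\cdot,\cdot\rangle_Q$ and $\|\cdot\|_Q$ for the scalar product and the norm of $L^2(Q)$. The model is an unknown function $f:\cX\to[-1,1]$, which we also view as a vector of $\mathbb{R}^{\cX}$. We observe the test set
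\[
(X_1,f(X_1)),\ldots,(X_n,f(X_n)), \qquad n\ge3,
\]
where the $X_i=(X_i^1,\ldots,X_i^p)$ are independent with distribution $Q$. An estimator $T$ is any function of the test set. Randomization is of no help, since our losses are convex.

Worst cases are taken over a class $\cF$ such that $\{-1,1\}^{\cX}\subset\cF\subset[-1,1]^{\cX}$. The choice of $\cF$ does not matter, because the lower bounds are proved for binary classifiers and the upper bounds for all bounded models. We write $u\asymp v$ when $u/v$ lies between two positive universal constants.

\begin{remark}
The distribution $Q$ is known when it is a design distribution. It is also known when it is the empirical distribution of a large database, of which all the inputs but only $n$ randomly drawn decisions are available. Our lower bounds remain valid when $Q$ is unknown, but our estimators use $Q$. No constant below depends on the size of $\cX$.
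\end{remark}

\subsection{Estimators obtained from stress curves} \label{ssec:stress}

Let $\Phi:\cX\to\mathbb{R}$ have empirical mean $t_0$ and empirical variance $v>0$ on the test set. The entropic projection of \citet{bachoc} gives $X_i$ a weight $\lambda_i^{(t)}$ proportional to $e^{\xi\Phi(X_i)}$, where the weights average to one and $\xi$ is chosen so that the weighted mean of $\Phi$ is $t$. The stress curve is $M(t)=n^{-1}\sum_i\lambda_i^{(t)}f(X_i)$. Differentiation at $\xi=0$ gives
\begin{equation} \label{eq:slope}
s_\Phi:=\frac1n\sum_{i=1}^n\Phi(X_i)f(X_i)=v\,M'(t_0)+t_0\,M(t_0).
\end{equation}
If $v=0$, then $s_\Phi$ is $t_0$ times the average prediction. Each statistic $s_\Phi$ is thus read from the value and the slope of one stress curve at zero stress. Our estimators will be linear or quadratic in such statistics, for functions $\Phi$ chosen without looking at the predictions.

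\subsection{Linear explanations}

A linear explanation is a vector $Rf$, where $R$ is a known linear map from $\mathbb{R}^{\cX}$ to a Euclidean space with norm $|\cdot|$. Examples are the list of the \textit{SHAP} values of all individuals, a partial dependence plot, and a family of population stress curves. The minimax error is
\[
\cL_n=\inf_T\sup_{f\in\cF}\big(\E|T-Rf|^2\big)^{1/2}.
\]
Let $\cS=\{X_1,\ldots,X_n\}$, and let $\rho_x=1-(1-q_x)^n$ be the probability that $x\in\cS$. Let $O$ be the diagonal matrix with entries $o_x=(1-\rho_x)/\rho_x$. With $\preceq$ the order of symmetric matrices, define
\begin{equation} \label{eq:V}
V_n=\max\big\{\tr(RCR^\top)\;:\;0\preceq C\preceq O,\ \ C_{xx}\le1\text{ for all }x\in\cX\big\}.
\end{equation}

\begin{theorem} \label{thm:linear}
For every $Q$ as above, every $R$ and every $n\ge3$,
\[
\frac{V_n}{42}\le\cL_n^2\le2V_n.
\]
The upper bound is achieved by $T=\sum_{x\in\cS}b_xf(x)/\rho_x$, for vectors $b_x$ depending only on $Q$, $R$ and $n$.
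\end{theorem}

Each coordinate of this estimator is a statistic \eqref{eq:slope}, in which the weight of a repeated input is shared between its copies. When $q_x\le1/n$, we have $o_x\asymp1/(nq_x)$. On such inputs, the constraint $C\preceq O$ says, up to a constant, that the kernel $C$ has operator norm at most $1/n$ on $L^2(Q)$.

\subsection{Quadratic explanations}

A quadratic explanation is a number
\[
\theta(f)=\langle f,Af\rangle_Q=\sum_{x,y\in\cX}a_{xy}f(x)f(y),
\]
where $A$ is a known self-adjoint operator on $L^2(Q)$ and $a$ is the corresponding symmetric matrix. We normalize it by assuming that $A$ has operator norm at most one. This holds for Sobol' indices and Shapley effects, which we do not divide by the variance. The operator need not be positive, so the difference between two Shapley effects is also covered. The minimax error is
\[
\cG_n=\inf_T\sup_{f\in\cF}\big(\E(T-\theta(f))^2\big)^{1/2}.
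\]
Let $\cC$ be the set of correlation matrices indexed by $\cX$, that is, of positive semidefinite matrices with unit diagonal. For a matrix $\Delta$, let $\langle a,\Delta\rangle=\sum_{x,y}a_{xy}\Delta_{xy}$ and $\|\Delta\|_Q^2=\sum_{x,y}q_xq_y\Delta_{xy}^2$. Define
\begin{equation} \label{eq:omega}
\omega_n=\max\big\{\langle a,C_1-C_0\rangle\;:\;C_0,C_1\in\cC,\ \ \|C_1-C_0\|_Q\le1/n\big\}.
\end{equation}
The next theorem is our main result.

\begin{theorem} \label{thm:quadratic}
For every $Q$ as above, every self-adjoint $A$ of norm at most one and every $n\ge3$,
\[
\frac1{16}\Big(\omega_n-\frac{50}{\sqrt n}\Big)\le\cG_n\le4\,\omega_n+\frac{13}{\sqrt n}.
\]
In particular, $\cG_n+n^{-1/2}\asymp\omega_n+n^{-1/2}$. The upper bound is achieved by
\begin{equation} \label{eq:estimator}
T=c+\frac1n\sum_{i=1}^n\frac{a_{X_iX_i}}{q_{X_i}}f(X_i)^2+\sum_r\beta_r\,s_{\Phi_r}^2,
\end{equation}
for numbers $c,\beta_r$ and finitely many functions $\Phi_r$ depending only on $Q$, $A$ and $n$.
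\end{theorem}

For a classifier, the second term in \eqref{eq:estimator} does not involve the predictions. The theorem says that, in the worst case and above the parametric rate, only pairs of observations matter. No surrogate model, and no statistic involving three or more predictions at a time, improves on \eqref{eq:estimator} by more than a constant factor.

Let us indicate why. Duality shows that if all quadratic estimators are poor, then there are two random models with close second moments and different mean importances. This is not yet a lower bound, for two reasons. First, the higher moments may separate the two models. We therefore replace them by the signs of noisy Gaussian vectors with the same covariances. Second, the importance of such a random classifier may fluctuate much more than the difference of the means. We therefore split each covariance at the level $1/n$, and condition on the part that the sample could learn. What remains has fluctuations of order $n^{-1/2}$, and the two models are still joined by a path of bounded mean Fisher information.

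\subsection{Local and global explanations}

Assume now that $0\preceq A\preceq I$. The function $Af$ is a local explanation, which assigns a number to each individual, and $\theta(f)=\E[f(X)\,Af(X)]$ is the global explanation obtained by averaging it against the predictions. Let $\cL_n$ be the minimax error for $Af$ in $L^2(Q)$, and $\cG_n$ that for $\theta(f)$. Let $\delta=\sum_xa_{xx}$, which is the mean importance of a classifier whose values are independent fair signs.

\begin{corollary}[square-root law] \label{cor:sqrt}
There is a universal constant $K$ such that, for every $Q$ as above, every $0\preceq A\preceq I$ and all $m,n\ge3$,
\[
\cG_n\le K\Big(\cL_m+\frac{\sqrt m}{n}+\frac1{\sqrt n}\Big)
\qquad\text{and}\qquad
\cL_{n^2}^2\le K\Big(\cG_n+\delta+\frac1{\sqrt n}\Big).
\]
\end{corollary}

Consider a sequence of problems with $m,n\to\infty$. If $m$ observations suffice for uniform consistency of the local explanation, then any $n\gg\sqrt m$ suffices for the global one. Conversely, if $\delta\to0$ and $n$ observations suffice for the global explanation, then $n^2$ suffice for the local one. A condition on $\delta$ is needed, since $\theta(f)=1$ for every classifier when $A=I$.

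\subsection{The limit at degree two}

One might expect polynomials in the predictions to be optimal for every polynomial explanation. This is already false in degree three. Let $Q$ be uniform on $\{-1,1\}^p$. For $J\subset\{1,\ldots,p\}$, let $\chi_J(x)=\prod_{j\in J}x^j$ and $\hat f(J)=\langle f,\chi_J\rangle_Q$. The example is the functional of the linearity test of \citet{blr}.

\begin{proposition} \label{prop:cubic}
The quantity $\sum_J\hat f(J)^3$ can be estimated with root mean square error at most $14\sqrt{p/n}+3e^{-p/2}$ for every classifier $f$. However, let $T$ be a polynomial of degree at most $d$ in $f(X_1),\ldots,f(X_n)$, with coefficients depending arbitrarily on the inputs. Then its mean square error is at least $1-n^d2^{-p}$ for some classifier.
\end{proposition}

\begin{remark}
Several ingredients of the proofs are borrowed. The estimators have the forms introduced by \citet{ht} and \citet{hoeffding}. Reading a least favourable prior from the dual of an estimation problem follows \citet{dlm}, \citet{jn} and \citet{pw}. Taking signs of Gaussian vectors, and bounding the higher-order terms by the value of the same program, is the method of \citet{rietz} for Grothendieck's inequality, see also \citet{alonnaor}. Signs of correlated Gaussian vectors also serve as hard instances for one particular quadratic form in \citet{aa}. To our knowledge, Theorems~\ref{thm:linear} and \ref{thm:quadratic} are new, as is the conditioning argument described above.
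\end{remark}

\section{Minimax rates for the usual explanations} \label{sec:cases}

For a set $J$ of variables, let $E_Jf=\E[f(X)\mid X^J]$. This is an orthogonal projection of $L^2(Q)$.

\subsection{The case of stress curves}

Let $Q_1,\ldots,Q_k$ be fixed stressed versions of $Q$, and let $Rf=k^{-1/2}(\int f\,\mathrm{d}Q_r)_{r\le k}$. We always have $o_x\le1/(nq_x)$, so that
\[
V_n\le\tr(ROR^\top)\le\frac1{nk}\sum_{r=1}^k\Big\|\frac{\mathrm{d}Q_r}{\mathrm{d}Q}\Big\|_Q^2 .
\]
As long as the weights have bounded second moments, stress curves are thus estimated at the parametric rate, whatever the dimension. The next explanations behave very differently.

\subsection{The case of Sobol' indices}

Take $A=E_J$. Then $\theta(f)$ is the closed Sobol' index of the group $J$ plus $(\E f(X))^2$, and the latter term can be estimated at the rate $n^{-1/2}$. For each value $z$ of $X^J$, let $\mu_z$ be its probability. Let $\nu_z$ be the sum of $q_xq_y$ over the ordered pairs $x\ne y$ with $x^J=y^J=z$.

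\begin{corollary}[Sobol' indices under any dependence] \label{cor:sobol}
For every $Q$ as above and every $J$, we have $\cG_n+n^{-1/2}\asymp w_n+n^{-1/2}$, where
\[
w_n=\max\Big\{\sum_z\frac{\nu_z\varepsilon_z}{\mu_z}\;:\;0\le\varepsilon_z\le1,\ \ \sum_z\nu_z\varepsilon_z^2\le\frac1{n^2}\Big\}.
\]
\end{corollary}

For instance, if $Q$ is uniform and $X^J$ takes $k$ equally likely values, each shared by at least two inputs, then $w_n\asymp\min(1,\sqrt k/n)$.

\subsection{The case of SHAP values and Shapley effects}

Order the variables uniformly at random, and let $J$ be the set of those that precede the variable $j$. The Shapley operator is $A_j=\E[E_{J\cup\{j\}}-E_J]$, and satisfies $0\preceq A_j\preceq I$. The number $A_jf(x)$ is the conditional \textit{SHAP} value of the variable $j$ for the individual $x$, and $\langle f,A_jf\rangle_Q$ is its Shapley effect. Since $A_jf$ is centred, the Shapley effect of a classifier equals $2\,\E[A_jf(X)\mathbf{1}_{\{f(X)=1\}}]$. It is therefore, up to the class frequency, an average of \textit{SHAP} values over a predicted class, the kind of quantity with which \citet{bachoc} compare their method. Corollary~\ref{cor:sqrt} applies to each $A_j$, and the corresponding values of $\delta$ sum to at most one.

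The two programs can be solved when there is enough symmetry.

\begin{corollary}[invariant explanations] \label{cor:spectral}
Let $Q$ be uniform on a subgroup $\cX$ of $\{-1,1\}^p$, of size $N\ge2$. Assume that the characters of $\cX$ are eigenfunctions of $A$, with eigenvalues $1\ge\alpha_1\ge\cdots\ge\alpha_N\ge0$, at least half of which are zero. Set $\alpha_r=0$ for $r>N$, and $\bar\alpha(k)=(k^{-1}\sum_{r\le k}\alpha_r^2)^{1/2}$. Then
\[
\cL_n\asymp\bar\alpha(n)\ \ \text{for }3\le n\le N,
\qquad\text{and}\qquad
\tfrac12\,\bar\alpha(n^2)\le\omega_n\le2\,\bar\alpha(n^2)\ \ \text{for all }n.
\]
\end{corollary}

The local error is the quadratic mean of the $n$ largest eigenvalues. Above the parametric rate, the global error is that of the $n^2$ largest.

\begin{corollary}[Shapley explanations of a classifier] \label{cor:shapley}
Let $A=A_1$.
\begin{enumerate}
\item[(i)] There is a universal $n_0$ such that, if $Q$ is uniform on $\{-1,1\}^p$ and $n_0\le n\le2^{p/2}$,
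\[
\cL_n\asymp\cG_n\asymp\min\Big\{1,\frac{\log(2p/\log_2n)}{\log n}\Big\}.
\]
\item[(ii)] For all large $p$, there is a distribution $Q$ on $\{-1,1\}^p$, under which $X^1$ is independent of the other variables, such that $\cG_n\ge1/200$ for all $n\le2^{p/12}$.
\end{enumerate}
\end{corollary}

When model calls are allowed, three calls give a bounded unbiased estimate of a Shapley effect under any known $Q$, so the rate is parametric. The corollary therefore measures the cost of not calling the model, whichever method is used.

\subsection{The case of regression}

The constants in Corollary~\ref{cor:shapley} hide the difference between $n$ and $n^2$. It appears exactly when the models are normalized by their second moment. In this subsection only, we take
\[
\cF=\big\{f:\{-1,1\}^p\to\mathbb{R}\;:\;\|f\|_Q\le1,\ \ \max_x|f(x)|\le\log p\big\}.
\]

\begin{proposition} \label{prop:staircase}
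Let $Q$ be uniform on $\{-1,1\}^p$, $A=A_1$ and $n=\lfloor p^\gamma\rfloor$, where $\gamma>0$ is fixed and $2\gamma$ is not an integer. Then, as $p\to\infty$,
\[
\cL_n\to\frac1{\lfloor\gamma\rfloor+2}
\qquad\text{and}\qquad
\cG_n\to\frac1{2(\lfloor2\gamma\rfloor+2)}.
\]
\end{proposition}

Both errors are staircase functions of $\gamma$. The local one has its steps at the integers, like the prediction error of kernel methods in \citet{ghorbani}. The global one has its steps at all multiples of $1/2$.

\section{Conclusion} \label{sec:conclusion}

For a known input distribution with finite support, we have determined how accurately a test set can reveal any linear explanation and, above the parametric rate, any quadratic explanation of an arbitrary bounded model. Reweighting achieves this accuracy up to a universal constant. When reweighting with the best stress functions fails, every other treatment of the test set fails as well, and one needs either model calls or assumptions on the model.

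The results have limits. They concern the worst case over all models, and a particular model may be easier to explain. They use stress curves only to first order, so they do not favour the Kullback--Leibler information over other smooth divergences. The optimal stress functions are in general not the input variables. They come from a convex program indexed by $\cX$, so the $\mathcal{O}(np)$ cost of the original method is not retained. The case of an unknown $Q$ in a restricted family remains open.

\appendix

\section{Proofs}

We use the following standard facts.

\begin{enumerate}
\item[(F1)] If $\psi(B,C)$ is continuous, convex in $B$ on a vector space and concave in $C$ on a compact convex set, then $\inf_B\max_C\psi=\max_C\inf_B\psi$ \citep{sion}.
\item[(F2)] If $(Y,Y')$ is centred Gaussian with correlation $r$, then $\E[\sign(Y)\sign(Y')]=\frac2\pi\arcsin r$ and $\E[\sign(Y)Y']=\sqrt{2/(\pi\Var Y)}\,\E[YY']$. A smooth family $\mathcal{N}(\mu_s,\Sigma_s)$ with $\Sigma_s\succeq I$ has Fisher information at most $|\mu_s'|^2+\frac12\|\Sigma_s'\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.
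\item[(F3)] If $Z$ is standard Gaussian and $h$ is smooth, then $\Var h(Z)\le\E|\nabla h(Z)|^2$. The variance of a function of independent variables is at most the sum of its expected conditional variances in each variable. These are the Poincar\'e and Efron--Stein inequalities \citep[Chapter~3]{blm}.
\item[(F4)] For a symmetric kernel $h$, the average of $h(X_i,X_j)$ over $i\ne j$ has variance at most $4\zeta_1/n+4\zeta_2/n^2$, where $\zeta_1=\E[\E(h(X_1,X_2)\mid X_1)^2]$ and $\zeta_2=\E[h(X_1,X_2)^2]$ \citep{hoeffding}.
\item[(F5)] If $h$ is $\kappa$-Lipschitz on $[0,\infty)$ and $C,C'\succeq0$, then $\|h(C)-h(C')\|_F\le\kappa\|C-C'\|_F$. Indeed, with eigenpairs $(\lambda_i,u_i)$ and $(\lambda_j',u_j')$, the square of the left-hand side is $\sum_{i,j}(h(\lambda_i)-h(\lambda_j'))^2(u_i^\top u_j')^2$.
\end{enumerate}

Let $(e_x)$ be the canonical basis of $\mathbb{R}^\cX$, and let $P_{\mathcal{Y}}$ be the coordinate projection on $\mathcal{Y}\subset\cX$. Let $D=\diag(q_x)$, $\widetilde A=D^{-1/2}aD^{-1/2}$ and, for a covariance matrix $C$, $\widetilde C=D^{1/2}CD^{1/2}$. Then $\widetilde A$ has operator norm at most one, $\langle a,C\rangle=\tr(\widetilde A\widetilde C)$ and $\|C\|_Q=\|\widetilde C\|_F$. A superscript $\circ$ means that the diagonal of a matrix is replaced by zero. Since $\widetilde A^\circ$ has norm at most two,
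\begin{equation} \label{eq:acirc}
\sum_x\frac{(a^\circ f)_x^2}{q_x}\le4\qquad\text{for all }f\in[-1,1]^\cX.
\end{equation}
Finally, with $u_x=q_x/(1-q_x)$ and $n\ge3$, we have $1/o_x=(1+u_x)^n-1\ge nu_x(1+u_x)$. We also have $\rho_x\le nq_x$, and $1-\rho_x\ge1/4$ if $q_x\le1/n$. Hence
\begin{equation} \label{eq:odds}
n\,o_xu_x^2\le q_x,\qquad o_x\le\frac1{nq_x},\qquad\text{and}\qquad o_x\ge\frac1{4nq_x}\ \text{ if }q_x\le\frac1n.
\end{equation}

\medskip
{\bf Proof of Theorem \ref{thm:linear}}

\textit{Upper bound.} For a matrix $B$ of the same size as $R$, and $C\succeq0$ with diagonal at most one, let
\[
\psi(B,C)=\tr\big((R-B)C(R-B)^\top\big)+\tr(BOB^\top).
\]
The minimum over $B$ is $\tr(RC'R^\top)$, where
\[
C'=C-C(C+O)^{-1}C=O-O(C+O)^{-1}O.
\]
This minimum is nonnegative for every $R$, so $C'\succeq0$. Also $C'\preceq C$ and $C'\preceq O$, so $C'$ is feasible in \eqref{eq:V}. By (F1), and since $\psi$ is coercive in $B$, there is a matrix $B$ such that
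\begin{equation} \label{eq:dualB}
\psi(B,C)\le V_n\qquad\text{for all }C\succeq0\text{ with diagonal at most one.}
\end{equation}
Let $b_x=Be_x$. The vector $(\mathbf{1}_{\{x\in\cS\}}/\rho_x)_x$ has all its means equal to one. Its covariance matrix $\Sigma$ has diagonal entries $o_x$. Since $1-q_x-q_y=(1-q_x)(1-q_y)(1-u_xu_y)$, we have for $x\ne y$
\[
|\Sigma_{xy}|=o_xo_y\big(1-(1-u_xu_y)^n\big)\le n\,o_xo_yu_xu_y.
\]
By \eqref{eq:odds}, the off-diagonal entries of $O^{-1/2}\Sigma O^{-1/2}$ are at most $\sqrt{q_xq_y}$ in absolute value. They form a matrix of Frobenius norm at most one, so $\Sigma\preceq2O$. As $|f(x)|\le1$ and $O$ is diagonal,
\[
\E|T-Rf|^2\le|(R-B)f|^2+2\tr(BOB^\top)\le2\psi(B,ff^\top)\le2V_n.
\]

\textit{Lower bound.} Let $T$ have mean square error at most $r^2$ for every classifier, and let $C^\star$ attain \eqref{eq:V}. Let $P_0$ and $P_1$ be the coordinate projections on $\{\rho_x\le1/2\}$ and $\{\rho_x>1/2\}$, and let $V^{(i)}=\tr(RP_iC^\star P_iR^\top)$. The triangle inequality for the Frobenius norm gives $\sqrt{V_n}\le\sqrt{V^{(0)}}+\sqrt{V^{(1)}}$.

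First let the values of $f$ be independent fair signs. Those outside $\cS$ are independent of the test set, so $r^2\ge\sum_x(1-\rho_x)|Re_x|^2$. As $C^\star\preceq O$, and $o_x\le2(1-\rho_x)$ when $\rho_x>1/2$, we get $V^{(1)}\le2r^2$.

Next let $\Gamma=\diag(1-\rho_x)$ and $C'=\frac14\Gamma^{-1}P_0C^\star P_0\Gamma^{-1}$. The diagonal of $C'$ is at most one. Let $C\in\cC$ be obtained by raising it to one. On the block $\{\rho_x\le1/2\}$, both $C'$ and the identity are bounded by $\diag(1/(2\rho_x))$. On the other block $C$ is the identity. Hence $C\preceq\diag(1/\rho_x)$, or equivalently
\begin{equation} \label{eq:Crho}
C^{1/2}\diag(\rho_x)\,C^{1/2}\preceq I.
\end{equation}
Let $Z,W$ be independent standard Gaussian vectors of $\mathbb{R}^\cX$, independent of the inputs, and set
\[
Y=C^{1/2}Z+W,\qquad f(x)=\sign(Y_x),\qquad U=Z-C^{1/2}P_\cS W.
\]
Given the inputs, $(Y,U)$ is centred Gaussian with cross-covariance $(I-P_\cS)C^{1/2}$. Thus $U$ is conditionally independent of $(Y_x)_{x\in\cS}$, and $\E[TU^\top]=0$. Since $\Var Y_x=2$, (F2) gives
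\[
\E\big[(Rf-T)U^\top\big]=\pi^{-1/2}R\,\Gamma\,C^{1/2}.
\]
By \eqref{eq:Crho}, $\E[UU^\top]\preceq2I$. The Cauchy--Schwarz inequality then gives $|\E[\eta U]|^2\le2\E\eta^2$ for every real random variable $\eta$. Applying this to each coordinate of $Rf-T$, we obtain
\[
2r^2\ge\frac1\pi\tr(R\,\Gamma C\,\Gamma R^\top)\ge\frac{V^{(0)}}{4\pi}.
\]
Therefore $V_n\le(\sqrt{8\pi}+\sqrt2)^2r^2\le42r^2$.
\hfill$\square$

\medskip
{\bf Proof of the upper bound in Theorem \ref{thm:quadratic}}

Let $\mathcal{D}=\cC-\cC$, which is a symmetric compact convex set of matrices with zero diagonal. If $C,C'\succeq0$ have diagonals at most one, then $(C-C')^\circ\in\mathcal{D}$, as one sees by raising both diagonals to one.

\textit{Step 1: the error of a quadratic estimator.} Let $B$ be a symmetric matrix with zero diagonal. In this proof we write $(Bf)(x)=\sum_yB_{xy}q_yf(y)$ and $\langle B,\Delta\rangle_Q=\sum_{x,y}q_xq_yB_{xy}\Delta_{xy}$. Set
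\[
\Psi(B)=\max_{\Delta\in\mathcal{D}}\big(\langle a,\Delta\rangle-\langle B,\Delta\rangle_Q\big)+\frac{\|B\|_Q}{n}+\max_{f\in[-1,1]^\cX}\frac{\|Bf\|_Q}{\sqrt n}.
\]
The first term is the length of the range of $C\mapsto\langle a^\circ,C\rangle-\langle B,C\rangle_Q$ on $\cC$. Let $c$ be the midpoint of that range, and
\[
T=c+\frac1n\sum_i\frac{a_{X_iX_i}}{q_{X_i}}f(X_i)^2+\frac1{n(n-1)}\sum_{i\ne j}B_{X_iX_j}f(X_i)f(X_j).
\]
The terms $i=j$ may be added to the last sum, since they vanish. Diagonalizing $B$ then puts $T$ in the form \eqref{eq:estimator}.

For $f\in[-1,1]^\cX$, the matrix $(ff^\top)^\circ+I$ belongs to $\cC$. So the bias of $T$ is at most half the first term of $\Psi(B)$. The first average in $T$ has variance at most $1/n$, since $|a_{xx}|\le q_x$. For the second, (F4) applies with $\zeta_1\le\|Bf\|_Q^2$ and $\zeta_2\le\|B\|_Q^2$. The root mean square error of $T$ is thus at most $2\Psi(B)+n^{-1/2}$. As $\Psi$ is coercive, it remains to prove that
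\begin{equation} \label{eq:Psi}
\inf_B\Psi(B)\le2\omega_n+6/\sqrt n.
\end{equation}

\textit{Step 2: duality.} Let $\Delta$ range over $\mathcal{D}$, and $\Delta_1$ over the symmetric matrices with $\|\Delta_1\|_Q\le1/n$. Let $\Delta_2$ range over the convex hull of the matrices $(fh^\top+hf^\top)/2$, with $f\in[-1,1]^\cX$ and $\|h\|_Q\le n^{-1/2}$. Then $\Psi(B)$ is the maximum of $\langle a,\Delta\rangle+\langle B,\Delta_1+\Delta_2-\Delta\rangle_Q$ over these triples. By (F1), $\inf_B\Psi(B)=\langle a,\Delta\rangle$ for some triple such that
\[
\Delta=\Delta_1^\circ+\Delta_2^\circ.
\]
Write $\Delta_2=\E[fh^\top+hf^\top]/2$ for a random pair $(f,h)$ satisfying the above constraints. Let $P$ be the coordinate projection on $\{x:\E h(x)^2\le1\}$. By Markov's inequality, the complement of this set has probability at most $1/n$ under $Q$.

Any $C\in\cC$ is $\E[gg^\top]$ for a random vector $g$ with $\E g(x)^2=1$. Hence
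\[
|\langle a,C-PCP\rangle|=\big|\E\langle g-Pg,A(g+Pg)\rangle_Q\big|\le2/\sqrt n,
\]
and $\langle a,\Delta\rangle\le\langle a,P\Delta P\rangle+4/\sqrt n$. By \eqref{eq:acirc} and the Cauchy--Schwarz inequality,
\[
\langle a,P\Delta_2^\circ P\rangle=\E\big[(Ph)^\top a^\circ Pf\big]\le2/\sqrt n.
\]
Moreover $P\Delta_2P=\E[v_+v_+^\top]-\E[v_-v_-^\top]$, with $v_\pm=P(f\pm h)/2$ and $\E v_\pm(x)^2\le1$. So $P\Delta_2^\circ P\in\mathcal{D}$. We also have $P\Delta P\in\mathcal{D}$, and therefore $\frac12P\Delta_1^\circ P\in\mathcal{D}$. The norm $\|\cdot\|_Q$ of this last matrix is at most $1/n$, which gives $\langle a,P\Delta_1^\circ P\rangle\le2\omega_n$. The three bounds add up to \eqref{eq:Psi}.
\hfill$\square$

\medskip
{\bf Proof of the lower bound in Theorem \ref{thm:quadratic}}

Let $T$ have mean square error at most $r^2$ for every classifier, and let $\tau=1/n$. On classifiers, $T$ takes finitely many values.

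\textit{Step 1: removing the frequent inputs.} Let $\cX_0=\{x:q_x\le\tau\}$. Its complement has at most $n$ points, and each row of $\widetilde A$ has norm at most one. The entries of $\widetilde A$ outside $\cX_0\times\cX_0$ thus have squares summing to at most $2n$. By the Cauchy--Schwarz inequality, they contribute at most $\sqrt{2/n}$ to \eqref{eq:omega}. Hence
\begin{equation} \label{eq:light}
\omega_n\le\omega'+\sqrt{2/n},
\end{equation}
where $\omega'$ is defined as in \eqref{eq:omega} with all matrices restricted to $\cX_0$. If $\cX_0$ is empty, then $\omega'=0$ and we are done. Otherwise, let $C_0,C_1$ attain $\omega'$, and let $C_s=(1-s)C_0+sC_1$ for $s\in[0,1]$. The Gaussian vectors below, their covariances and $D$ are indexed by $\cX_0$.

\textit{Step 2: a path of random classifiers.} Under $\mathbb{P}_s$, let $g\sim\mathcal{N}(0,C_s)$ and $W\sim\mathcal{N}(0,I)$ be independent of each other and of the inputs. Set $f(x)=\sign(g_x+W_x)$ on $\cX_0$, and $f(x)=1$ elsewhere. For distinct $x,y\in\cX_0$, we have $\E_sf(x)=0$ and, by (F2),
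\[
\E_s[f(x)f(y)]=\frac2\pi\arcsin\frac{(C_s)_{xy}}2=\sum_{k\ge1}c_k\,(C_s)_{xy}^k.
\]
Here $c_k\ge0$, $c_1=1/\pi$ and $\sum_kkc_k=2/(\pi\sqrt3)$. The entrywise powers $C_0^{(k)}$ and $C_1^{(k)}$ are correlation matrices by Schur's product theorem, and $\|C_1^{(k)}-C_0^{(k)}\|_Q\le k\tau$. Cutting the segment between them into $k$ equal parts gives $|\langle a,C_1^{(k)}-C_0^{(k)}\rangle|\le k\omega'$. Therefore
\begin{equation} \label{eq:gap}
\E_1\theta(f)-\E_0\theta(f)\ge\Big(c_1-\sum_{k\ge2}kc_k\Big)\omega'=\frac2\pi\Big(1-\frac1{\sqrt3}\Big)\omega'\ge\frac{\omega'}4.
\end{equation}

\textit{Step 3: splitting the covariance.} Define the symmetric matrices
\[
M_s=\widetilde C_s(\widetilde C_s+\tau I)^{-1/2},\qquad N_s=\tau\,\widetilde C_s(\widetilde C_s+\tau I)^{-1}.
\]
They are smooth in $s$, and satisfy $M_s^2+N_s=\widetilde C_s$ and $0\preceq N_s\preceq\tau I$. On $[0,\infty)$, the functions $t/\sqrt{t+\tau}$ and $\tau t/(t+\tau)$ are Lipschitz with constants $\tau^{-1/2}$ and $1$. Since $\|\widetilde C_1-\widetilde C_0\|_F\le\tau$, (F5) bounds the derivatives in $s$ by
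\begin{equation} \label{eq:MN}
\|M_s'\|_F^2\le\tau,\qquad\|N_s'\|_F^2\le\tau^2.
\end{equation}
The diagonal entries of $\widetilde C_s$ equal $q_x$ for all $s$. Hence $|M_se_x|^2\le q_x$ and $(N_s')_{xx}=-2(M_s'e_x)^\top M_se_x$, which gives
\begin{equation} \label{eq:Ndiag}
\sum_x\frac{(N_s')_{xx}^2}{q_x}\le4\|M_s'\|_F^2\le4\tau.
\end{equation}
We realize $g$ as
\[
g=D^{-1/2}\big(M_sZ+N_s^{1/2}\bar Z\big),
\]
where $Z,\bar Z$ are independent standard Gaussian vectors. We write $\E_{s,z}$ and $\Var_{s,z}$ for moments under $\mathbb{P}_s$ given $Z=z$. The distribution of $Z$ does not depend on $s$.

\textit{Step 4: the importance is concentrated given $Z$.} Given $g$, the values $f(x)$ are independent signs. On classifiers, $\theta(f)=\tr a+f^\top a^\circ f$ is affine in $f(x)$, with slope $2(a^\circ f)_x$. Only the values on $\cX_0$ are random, and $q_x\le\tau$ there. The Efron--Stein inequality and \eqref{eq:acirc} give
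\[
\Var(\theta(f)\mid g)\le4\,\E\Big[\sum_{x\in\cX_0}(a^\circ f)_x^2\;\Big|\;g\Big]\le16\tau.
\]
Next, $\E[\theta(f)\mid g]=\tr a+m^\top a^\circ m$, where $m_x=\varphi(g_x)$ on $\cX_0$, $m_x=1$ elsewhere, and $\varphi(t)=\E\sign(t+W_x)$. We have $|\varphi|\le1$ and $|\varphi'|\le1$. The derivative of this conditional mean in $g_x$ is $2\varphi'(g_x)(a^\circ m)_x$. Since $N_s\preceq\tau I$, its gradient in $\bar Z$ has squared norm at most $4\tau\sum_x(a^\circ m)_x^2/q_x\le16\tau$. By the Poincar\'e inequality, $\Var_{s,z}\theta(f)\le32\tau$. The classifier is independent of the inputs, so $\E_{s,z}(T-\theta(f))^2\le r^2$. Thus, for all $s$ and $z$,
\begin{equation} \label{eq:varT}
(\Var_{s,z}T)^{1/2}\le r+6/\sqrt n.
\end{equation}

\textit{Step 5: the Fisher information given $Z$.} The test set is a function of the inputs and of the vector $(g_x+W_x)_{x\in\cS\cap\cX_0}$. Given the inputs and $Z=z$, this vector is Gaussian. Its mean and covariance are the restrictions to $\cS\cap\cX_0$ of $D^{-1/2}M_sz$ and $I+D^{-1/2}N_sD^{-1/2}$. The distribution of the inputs does not depend on $s$. We have $\mathbb{P}(x\in\cS)\le nq_x$ and, for $x\neq y$, $\mathbb{P}(x,y\in\cS)\le n^2q_xq_y$. By (F2), the Fisher information in $s$ of the inputs together with this vector satisfies
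\[
\mathcal{I}(s,z)\le n|M_s'z|^2+\frac12\Big(n^2\|N_s'\|_F^2+n\sum_x\frac{(N_s')_{xx}^2}{q_x}\Big).
\]
By \eqref{eq:MN} and \eqref{eq:Ndiag}, $\E\,\mathcal{I}(s,Z)\le1+\frac12(1+4)\le4$.

\textit{Step 6: conclusion.} The Cram\'er--Rao inequality and \eqref{eq:varT} give
\[
|\partial_s\E_{s,z}T|\le(r+6/\sqrt n)\,\mathcal{I}(s,z)^{1/2}.
\]
Integrating over $s\in[0,1]$ and over $z$, we find $|\E_1T-\E_0T|\le2(r+6/\sqrt n)$. Also $|\E_sT-\E_s\theta(f)|\le r$. With \eqref{eq:gap}, this yields $\omega'/4\le4r+12/\sqrt n$. With \eqref{eq:light}, we conclude that $\omega_n\le16r+50/\sqrt n$.
\hfill$\square$

\medskip
{\bf Proof of Corollary \ref{cor:sqrt}}

The local explanation corresponds to $R=\widetilde AD^{1/2}$, for which $\tr(RCR^\top)=\tr(\widetilde A^2\widetilde C)$ and $V_m\le1$. By Theorems~\ref{thm:linear} and \ref{thm:quadratic}, it suffices to prove
\[
\omega_n\le2\sqrt{V_m}+\sqrt{5m}/n\qquad\text{and}\qquad V_{n^2}\le\omega_n+\delta.
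\]
Let $B$ satisfy \eqref{eq:dualB} for the sample size $m$. Let $P$ be the coordinate projection on $\{q_x\le1/m\}$, and $H=BPD^{-1/2}+\widetilde A(I-P)$. The rank of $I-P$ is at most $m$, so \eqref{eq:odds} gives $\|H\|_F^2\le4m\tr(BOB^\top)+m\le5m$. We have $(\widetilde A-H)D^{1/2}=(R-B)P$. For $C=\E[gg^\top]\in\cC$, \eqref{eq:dualB} applied to $PCP$ gives
\[
\big|\tr\big((\widetilde A-H)\widetilde C\big)\big|=\big|\E\big[(D^{1/2}g)^\top(R-B)Pg\big]\big|\le\sqrt{V_m}.
\]
For a feasible pair in \eqref{eq:omega}, we deduce $\langle a,C_1-C_0\rangle\le2\sqrt{V_m}+\|H\|_F/n$. This is the first inequality.

Now let $C$ attain $V_{n^2}$. By \eqref{eq:odds}, $\widetilde C\preceq n^{-2}I$. Since $\tr\widetilde C\le1$, we get $\|C\|_Q\le1/n$. So $C_0=I$ and $C_1=I+C^\circ$ are feasible in \eqref{eq:omega}. As $\widetilde A^2\preceq\widetilde A$ and $a_{xx}\ge0$, we obtain $V_{n^2}\le\langle a,C\rangle\le\omega_n+\delta$.
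\hfill$\square$

\medskip
{\bf Proof of Proposition \ref{prop:cubic}}

Let $\eta=2\sqrt{p/n}$. By Hoeffding's inequality and a union bound, we have $|s_{\chi_J}-\hat f(J)|\le\eta$ for all $J$, except on an event of probability at most $2e^{-p}$. Sum $s_{\chi_J}^3$ over the sets $J$ with $|s_{\chi_J}|>2\eta$, and truncate the result to $[-1,1]$. Outside the exceptional event, a retained set has $|\hat f(J)|>\eta$ and contributes an error of at most $7\eta\hat f(J)^2$. A discarded set contributes at most $3\eta\hat f(J)^2$. Since $\sum_J\hat f(J)^2=1$, the first claim follows.

For the second claim, let $f=\sigma\chi_J$, where the sign $\sigma$ and the set $J$ are uniform and independent. The target is then $\sigma$. We may assume that $T$ is multilinear in the predictions. A nonconstant monomial has mean zero over $J$, unless the coordinatewise product of the corresponding inputs is $(1,\ldots,1)$. This has probability $2^{-p}$, and there are at most $n^d$ such monomials. So, with probability at least $1-n^d2^{-p}$ over the inputs, the mean of $T$ over $J$ does not depend on $\sigma$. On this event the conditional mean square error is at least one.
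\hfill$\square$

\medskip
{\bf Proof of Corollary \ref{cor:sobol}}

Here $a_{xy}=q_xq_y/\mu_z$ if $x^J=y^J=z$, and $a_{xy}=0$ if $x^J\neq y^J$. Given a feasible $(\varepsilon_z)$, take $C_0=I$, and let $C_1\in\cC$ be block diagonal with off-diagonal entries $\varepsilon_z$ in the block $z$. This shows that $\omega_n\ge w_n$. Conversely, let $C_0,C_1$ be feasible in \eqref{eq:omega}. Let $2\varepsilon_z$ be the positive part of the average of $C_1-C_0$ over the off-diagonal pairs of the block $z$, with weights $q_xq_y$, and let $\varepsilon_z=0$ if $\nu_z=0$. Then $0\le\varepsilon_z\le1$, and $\sum_z\nu_z\varepsilon_z^2\le n^{-2}$ by Jensen's inequality. Hence $\omega_n\le2w_n$, and Theorem~\ref{thm:quadratic} concludes.
\hfill$\square$

\medskip
{\bf Proof of Corollary \ref{cor:spectral}}

For $C\succeq0$, let $c_r\ge0$ be the diagonal entries of $\widetilde C=C/N$ in the orthonormal basis of characters. Then $\sum_rc_r$ is the mean diagonal entry of $C$, $\langle a,C\rangle=\sum_r\alpha_rc_r$ and $\tr(RCR^\top)=\sum_r\alpha_r^2c_r$. Conversely, any $(c_r)\ge0$ is the spectrum of $\widetilde C$ for $C_{xy}=\sum_rc_r\chi_r(x)\chi_r(y)$, whose diagonal is constant. So $V_n$ is the maximum of $\sum_r\alpha_r^2c_r$ subject to $\sum_rc_r\le1$ and $0\le c_r\le o_x/N$. For $n\le N$, \eqref{eq:odds} gives $1/(4n)\le o_x/N\le1/n$. Thus $\bar\alpha(n)^2/4\le V_n\le\bar\alpha(n)^2$, and Theorem~\ref{thm:linear} applies.

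In the same way, $\omega_n$ is the maximum of $\sum_r\alpha_r(c_r-c_r')$ over probability vectors with $|c-c'|\le1/n$. Let $k=n^2$. The terms $r\le k$ contribute at most $\bar\alpha(k)$ by the Cauchy--Schwarz inequality. The others contribute at most $\alpha_{k+1}\le\bar\alpha(k)$. For the lower bound, assume $\bar\alpha(k)>0$. Let $c$ put the mass $\alpha_r/(2k\bar\alpha(k))$ on each $r\le k$ with $\alpha_r>0$, and let $c'$ put the same masses on distinct indices with zero eigenvalue. These masses sum to at most $1/2$, and we complete $c$ and $c'$ by adding the same vector to both. Then $|c-c'|=1/(\sqrt2n)$ and the objective equals $\bar\alpha(k)/2$.
\hfill$\square$

\medskip
{\bf Proof of Corollary \ref{cor:shapley}}

On a subgroup, $E_J\chi=\chi$ if the character $\chi$ is a function of $x^J$, and $E_J\chi=0$ otherwise. So $\chi$ is an eigenfunction of $A_1$. Its eigenvalue is the probability that, in a random order, $\chi$ becomes determined exactly when the variable $1$ arrives.

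(i) The eigenvalue of $\chi_J$ is $1/|J|$ if $1\in J$, and zero otherwise. For $2\le k\le2^p$, let $\ell=\log_2k$, $t=\log_2(2p/\ell)\ge1$ and $d_k=\ell/t$. We claim that $\bar\alpha(k)\asymp1/(1+d_k)$.

For the upper bound, let $s=d_k/8$. Since $\bar\alpha(k)\le1$, we may assume $s\ge1$. The number of sets $J\ni1$ with $|J|\le s+1$ is at most
\[
(ep/s)^s=(4e\,t\,2^t)^s\le2^{6ts}=k^{3/4}.
\]
The other eigenvalues are at most $1/s$. Hence $\bar\alpha(k)^2\le k^{-1/4}+64/d_k^2$, and $k^{-1/4}$ is at most a constant times $\ell^{-2}\le d_k^{-2}$.

For the lower bound, let $s=\lceil2d_k\rceil$. If $s>p/e$, we use that $2^{p-1}\ge k/2$ eigenvalues are at least $1/p>1/(es)$. Otherwise $t2^t/4=p/(2d_k)\ge e$, so that $t\ge2$ and $p/(2d_k)\ge2^{t/2}$. The function $s\mapsto(p/s)^s$ increases on $(0,p/e]$. The number of eigenvalues that are at least $1/(s+1)$ is therefore at least
\[
\binom{p-1}{s}+\binom{p-1}{s-1}=\binom ps\ge\Big(\frac ps\Big)^s\ge\Big(\frac p{2d_k}\Big)^{2d_k}\ge k.
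\]
This proves the claim. For $n\le2^{p/2}$, we have $d_n\le d_{n^2}\le4d_n$. Also $d_n\le\log_2n$, so the terms in $n^{-1/2}$ in Theorem~\ref{thm:quadratic} are negligible for $n\ge n_0$. Corollary~\ref{cor:spectral} gives (i).

(ii) For large $p$, the Gilbert--Varshamov bound provides a subgroup $\mathcal{K}$ of $\{-1,1\}^{p-1}$, of size at least $2^{p/6}$, whose distinct elements differ in at least $\lceil p/4\rceil$ coordinates. Let $Q$ be uniform on $\{-1,1\}\times\mathcal{K}$. For a character $\chi$ of $\mathcal{K}$, the eigenvalue of $\chi$ is zero. The character $x^1\chi$ is never determined before the variable $1$ arrives. It is determined at that time if fewer than $\lceil p/4\rceil$ variables come later, so its eigenvalue is at least $1/4$. For $n=\lfloor2^{p/12}\rfloor$, Corollary~\ref{cor:spectral} gives $\omega_n\ge1/8$. Theorem~\ref{thm:quadratic} then gives $\cG_n\ge1/200$ for large $p$, and $\cG_n$ is nonincreasing in $n$.
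\hfill$\square$

\medskip
{\bf Proof of Proposition \ref{prop:staircase}}

Let $d=\lfloor\gamma\rfloor+1$ in the local case and $d=\lfloor2\gamma\rfloor+1$ in the global case. Let $\mathcal{J}$ be the family of the $O(p^{d-1})$ sets $J\ni1$ with $|J|\le d$.

\textit{Upper bounds.} The estimator $\sum_{J\in\mathcal{J}}s_{\chi_J}\chi_J/|J|$ of $Af$ has bias at most $1/(d+1)$ in $L^2(Q)$, and variance at most $|\mathcal{J}|/n\to0$. In the global case, let $b=1/(2(d+1))$ and $B(x,y)=\sum_{J\in\mathcal{J}}(1/|J|-b)\chi_J(x)\chi_J(y)$. Take
\[
T=\frac bn\sum_if(X_i)^2+\frac1{n(n-1)}\sum_{i\ne j}B(X_i,X_j)f(X_i)f(X_j).
\]
The operator $A-B-bI$ has norm at most $b$, so the bias is at most $b$. By (F4), the variance is $O\big((\log p)^4(n^{-1}+|\mathcal{J}|n^{-2})\big)$, which tends to zero.

\textit{Lower bounds.} Let $k=\binom{p-1}d$ and $g=k^{-1/2}\sum_JZ_J\chi_J$, where the sum is over the sets $J\ni1$ of size $d+1$ and the $Z_J$ are independent standard Gaussian variables. Then $Ag=g/(d+1)$ and each $g(x)$ is standard Gaussian. Moreover $\|g\|_Q\to1$ in probability, with bounded moments. Fix $\eta\in(0,1)$, and let $f_1$ be the truncation of $(1-\eta)g$ to $[-\log p,\log p]$. Then $\E\|f_1-(1-\eta)g\|_Q^2\to0$ and $\mathbb{P}(f_1\in\cF)\to1$. Estimators may be assumed to have norm at most one, so the event $f_1\notin\cF$ contributes $o(1)$ to the average errors below.

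In the local case, $n/k\to0$. Given the inputs and the values $g(X_i)$, the vector $(Z_J)$ remains standard Gaussian along a subspace of dimension at least $k-n$. Any estimator of $Ag$ thus has mean square error at least $(1-n/k)/(d+1)^2$. Hence $\liminf\cL_n\ge(1-\eta)/(d+1)$.

In the global case, $n^2/k\to0$. The function $f_0(x)=x^1f_1(x)$ belongs to $\cF$ whenever $f_1$ does. It does not depend on $x^1$, so $\theta(f_0)=0$, whereas $\theta(f_1)\to(1-\eta)^2/(d+1)$ in probability. Given the inputs, the vectors $(g(X_i))_i$ and $(X_i^1g(X_i))_i$ are centred Gaussian with unit variances. Each off-diagonal covariance has mean square $1/k$ over the inputs. Both covariance matrices are thus within $o_p(1)$ of the identity in Frobenius norm, and the total variation distance between the two distributions of the test set tends to zero. Since $T^2+(T-u)^2\ge u^2/2$ for every $u$, we get $\liminf\cG_n\ge(1-\eta)^2/(2(d+1))$. Letting $\eta\to0$ completes the proof.
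\hfill$\square$

\end{document}
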